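\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\as}{\overset{a.s.}{\longrightarrow}}
\newcommand{\st}{\overset{stable}{\longrightarrow}}

\title{A short proof of the asymptotic properties of a multicolored
randomly reinforced urn with multiple drawing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a randomly reinforced urn, each color grows at a rate determined by its mean
reinforcement. For the multicolored urn with multiple drawing, Yang, Hu, Li and
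Bai found these rates and proved that the estimators of the reinforcement means
are jointly asymptotically normal. We give a short proof of their theorem,
starting from the definition of the urn. A counting argument shows that the
relative increments of each color have summable second moments, however rarely
that color is drawn. This determines the logarithm of its count up to a
convergent term, with no preliminary estimate of its growth. The limiting
composition, the exact rates and strong consistency follow directly, and one
covariance calculation gives the stable central limit theorem. The proof covers
drawing with and without replacement, and it replaces bounded third moments by
uniform integrability of the squared reinforcements.
\end{abstract}

\section{Introduction}\label{sec1}

In the urn of Eggenberger and P\'olya \cite{EP}, a ball is drawn at random and
put back with a fixed number of new balls of its color. The randomly reinforced
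urn (RRU) lets this number be random, with a law that depends on the color. With
$d$ colors, its replacement matrix at stage $n$ is
\[
{\bf R}_n={\rm diag}(A_{n1},\dots,A_{nd}).
\]
Write $m_1\ge\dots\ge m_d$ for the reinforcement means and $H_{nk}$ for the
number of balls of color $k$ after $n$ stages. For bounded reinforcements,
Muliere, Paganoni and Secchi \cite{MPS} showed that the proportion of the first
color tends to one if $m_1>m_2$. Inference about the other means therefore
depends on how often their colors are still drawn.

For two colors, May and Flournoy \cite{MF} proved that the second color is drawn
a number of times of exact order $n^{m_2/m_1}$, and that the sample means are
jointly asymptotically normal. Zhang, Hu, Cheung and Chan \cite{ZHCC} treated
$d$ colors, still with one draw per stage, and obtained
\begin{equation}\label{ratio}
\frac{H_{nk}}{H_{nj}^{m_k/m_j}}\as\xi_{kj}\in(0,\infty).
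\end{equation}
Crimaldi, Louis and Minelli \cite{CLM1,CLM2} studied two colors with a random
number of draws per stage. Yang, Hu, Li and Bai \cite{YHLB} then allowed $d$
colors, multiple drawing, and unbounded, correlated reinforcements whose laws
change with time. Their main result, \cite[Theorem 4.2]{YHLB}, is a stable
central limit theorem for the estimators of $m_1,\dots,m_d$. Yang, Yan and Jiang
\cite{YYJ} have since studied a variant in which each drawn ball receives its own
reward. Both \cite{YHLB} and \cite{YYJ} assume bounded third moments.

The main difficulty is \eqref{ratio}, and in particular the positivity of the
limit. For single draws and identically distributed reinforcements, it can be
deduced from the limit theory of branching processes
\cite[Theorem 2.1]{ZHCC}. The martingale proofs for time-dependent
reinforcements first establish a polynomial lower bound for each $H_{nk}$, and
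then use it to sum an error term. This pattern already appears in Pemantle and
Volkov \cite[Section 3]{PV}. In \cite[Section 4]{ZHCC}, which treats single draws
under weaker conditions on the reinforcements, the proof uses two
supermartingales for each color, a preliminary law of large numbers, and the
resulting lower bound. In \cite{YHLB}, the lower bound comes at the end of a
chain of six results (Lemma 3.1, Theorems 3.2 and 3.3, Corollary 3.4, and Lemmas
B.1 and B.2), three of which need their own submartingale or supermartingale.

This paper shows that the lower bound is unnecessary. The logarithm of $H_{nk}$
changes only when color $k$ is drawn, and after $r$ such stages there are at
least $H_{0k}+r$ balls of that color. Summed over these stages, the second-order
errors are controlled by $\sum_r(H_{0k}+r)^{-2}$. We thus obtain \eqref{ratio}
directly, and the laws of large numbers come afterwards as consequences. The
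central limit argument also becomes shorter: one formula covers all entries of
the covariance matrix, and the bias is a weighted average of a null sequence.
The only limit theorems we quote are the convergence of $L^2$-bounded
martingales, the Toeplitz and Kronecker lemmas, and the martingale central limit
theorem with Slutsky's lemma.

Several ingredients come from earlier work. For unit reinforcements, bounding a
martingale by the sum of the inverse squares of a counter is a standard device
for reinforced random walks; see Tarr\`es \cite[Proposition 3.1]{T04} and
\cite[Proposition 2.3]{T11}, and \cite[Section 9.5]{PG} for a related recent urn
argument. For single draws, the conclusion \eqref{clock} below is
\cite[(4.12)]{ZHCC}. That paper also sums over the draws of one color in its law
of large numbers \cite[Lemma 4.3]{ZHCC}, and our passage from \eqref{ratio} to
powers of $n$ follows it. The martingale array in the last step is the one used
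in \cite{ZHCC,YHLB}. Our contribution is to apply the counting bound to the
relative increments of the multiple-drawing urn, which removes the preliminary
growth analysis.

Section \ref{sec2} defines the model. Section \ref{sec3} states the results on
the urn composition, and Section \ref{sec4} states the main theorem. All proofs
are in Appendix \ref{secA}, and the standard facts they use are stated in
Appendix \ref{secB}.

\section{Notation and Assumptions}\label{sec2}

We keep the notation of \cite{YHLB}. The urn starts with $H_{0k}>0$ balls of
color $k\in\{1,\dots,d\}$. At stage $n$, a sample of $N_n$ balls is drawn, with
color counts ${\bf X}_n=(X_{n1},\dots,X_{nd})^\top$, and the urn is updated by
\[
H_{nk}=H_{n-1,k}+A_{nk}X_{nk}.
\]
Put
\[
S_n=\sum_{k=1}^dH_{nk},\qquad Z_{nk}=\frac{H_{nk}}{S_n},\qquad
{\bf Z}_n=(Z_{n1},\dots,Z_{nd})^\top,\qquad N_{A_k,n}=\sum_{i=1}^nX_{ik}.
\]
Let $\F_n=\sigma(N_i,{\bf X}_i,{\bf R}_i:i\le n)$ and
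$\G_n=\F_n\vee\sigma(N_{n+1})$. The model has three rules.
\begin{enumerate}[label=\Roman*.]
\item The sample size is an integer with $1\le N_n\le S_{n-1}\wedge C_1$, where
$C_1$ is a constant.
\item Given $\G_{n-1}$, the sample is drawn either (a) without replacement, so
that ${\bf X}_n$ is multivariate hypergeometric, or (b) with replacement, so
that ${\bf X}_n\sim{\rm Multinomial}(N_n,{\bf Z}_{n-1})$.
\item Each $A_{nk}$ is at least $1$, and ${\bf R}_n$ is independent of
$\G_{n-1}\vee\sigma({\bf X}_n)$. The entries of ${\bf R}_n$ may depend on each
other.
\end{enumerate}
In particular, $S_n\ge n+1$. From the law of the sample we need only the usual
moment formulas
\begin{align}
\E(X_{nk}|\G_{n-1})&=N_nZ_{n-1,k},\label{mom1}\\
\E(X_{nk}X_{nj}|\G_{n-1})&=\delta_{kj}N_nZ_{n-1,k}
 +(N_n^2-N_n)Z_{n-1,k}Z_{n-1,j}\,\theta_{n-1,kj}.\label{mom2}
\end{align}
Here $\delta_{kj}$ is the Kronecker delta, and
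$\theta_{n,kj}=(1-\delta_{kj}/H_{nk})/(1-1/S_n)$ in case (a). In case (b), or if
$S_n=1$, we set $\theta_{n,kj}=1$. Case (a) presupposes that the hypergeometric
law is defined. Noninteger counts $H_{n-1,k}\ge N_n$ are allowed, and
Vandermonde's identity gives the same formulas for them.

\begin{assumption}\label{as1}
There is a constant $C_2$ such that $\E A_{nk}^2\le C_2$ for all $n$ and $k$.
\end{assumption}

\begin{assumption}\label{as2}
The means $m_{nk}=\E A_{nk}$ converge to limits
$m_1=\dots=m_t>m_{t+1}\ge\dots\ge m_d$, where $1\le t\le d$, and
$\sum_n|m_{nk}-m_{n1}|/n<\infty$ for $k\le t$.
\end{assumption}

Since $m_k\ge1$, the exponents $\rho_k=m_k/m_1$ lie in $(0,1]$.

\begin{assumption}\label{as3}
For all $k$ and $j$, $\sum_n|m_{nk}m_j-m_km_{nj}|/n<\infty$.
\end{assumption}

\begin{assumption}\label{as4}
For each $k$, $m_{nk}-m_k=o(n^{-\rho_k/2})$, and $\{A_{nk}^2,n\ge1\}$ is
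uniformly integrable.
\end{assumption}

\begin{remark}\label{re1}
Assumptions 1--4 of \cite{YHLB} imply ours. That paper requires
$\sup_n\E A_{nk}^3<\infty$, which gives Assumption \ref{as1} and the uniform
integrability. It also requires $m_{n1}=\dots=m_{nt}$ for every $n$, which gives
the summability in Assumption \ref{as2}. The other conditions are the same.
\end{remark}

\begin{remark}
The wording of Rule III in \cite{YHLB} mentions only independence from
$\G_{n-1}$. Independence from the current sample is used throughout the proofs
there, for example in computing $\E(A_{nk}X_{nk}|\G_{n-1})$ for Corollary 3.4, so
we have made it explicit. It cannot be omitted. Take $d=2$, $N_n=1$ and
independent uniform variables $\omega_n$ on $(0,1)$. Draw color 1 when
$\omega_n<Z_{n-1,1}$, and put $A_{n1}=1+\I(\omega_n<1/2)$ and $A_{n2}=3-A_{n1}$.
Both means equal $3/2$, and both colors are drawn infinitely often because
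$S_n\le S_0+2n$. Given the past and that color $k$ is drawn, however, $A_{nk}$
has mean $1+\min\{1,1/(2Z_{n-1,k})\}$. If ${\bf Z}_n$ converges, the sample mean
of a color with limiting proportion at most $1/2$ therefore tends to $2$.
\end{remark}

\section{Asymptotic properties of \texorpdfstring{${\bf Z}_n$}{Zn}}\label{sec3}

All results of this section follow from one lemma about a single color.

\subsection{The limit of \texorpdfstring{${\bf Z}_n$}{Zn}}

Define the relative increment of color $k$ by
\[
U_{nk}=\frac{A_{nk}X_{nk}}{H_{n-1,k}},\qquad\text{so that}\qquad
H_{nk}=H_{0k}\prod_{i=1}^n(1+U_{ik}).
\]

\begin{lemma}\label{le1}
Under Assumption \ref{as1}, for each $k$ we have $\sum_n\E U_{nk}^2<\infty$, and
\begin{equation}\label{clock}
\log H_{nk}-\sum_{i=1}^nm_{ik}\frac{N_i}{S_{i-1}}
\quad\text{converges almost surely to a finite limit.}
\end{equation}
\end{lemma}

The weights $N_i/S_{i-1}$ are the same for every color, so colors can be
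compared by subtraction.

\begin{theorem}\label{th1}
Under Assumptions \ref{as1}--\ref{as2}, $H_{nk}\as\infty$ and $Z_{nk}\as Z_k$
for each $k$. Almost surely, $Z_k>0$ for $k\le t$, $Z_k=0$ for $k>t$, and
$Z_1+\dots+Z_t=1$.
\end{theorem}

\begin{corollary}\label{co1}
Under Assumptions \ref{as1}--\ref{as2}, $N_{A_k,n}\as\infty$ and
$H_{nk}/N_{A_k,n}\as m_k$ for each $k$. If also
\begin{equation}\label{condN}
\E(N_{n+1}|\F_n)\as N
\end{equation}
for some random variable $N$, then $S_n/n\as Nm_1$.
\end{corollary}

\subsection{The exact order of \texorpdfstring{$Z_{nk}$}{Znk}}

The next result contains Theorems 3.5 and 3.7 of \cite{YHLB}. Its first part
does not need condition \eqref{condN}.

\begin{theorem}\label{th2}
Let Assumptions \ref{as1}--\ref{as3} hold.
\begin{enumerate}[label=(\roman*)]
\item For all $k$ and $j$, \eqref{ratio} holds for some random variable
$\xi_{kj}$ with values in $(0,\infty)$.
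\item Suppose also that \eqref{condN} holds, and put
$\tilde Z_k=\xi_{k1}Z_1^{\rho_k}(Nm_1)^{\rho_k-1}$ and $L_k=N\tilde Z_k/\rho_k$.
These variables are almost surely positive and finite, and
\begin{equation}\label{rates}
\frac{H_{nk}}{n^{\rho_k}}\as Nm_1\tilde Z_k,\qquad
n^{1-\rho_k}Z_{nk}\as\tilde Z_k,\qquad
\frac{N_{A_k,n}}{n^{\rho_k}}\as L_k.
\end{equation}
In particular, $\tilde Z_k=Z_k$ for $k\le t$.
\end{enumerate}
\end{theorem}

\section{Parameter Estimation}\label{sec4}

The mean $m_k$ is estimated by
\[
\hat m_{A_k,n}=\frac{1}{N_{A_k,n}}\sum_{i=1}^nA_{ik}X_{ik},
\]
with the value $0$ until color $k$ is first drawn.

\begin{theorem}\label{th3}
Under Assumptions \ref{as1}--\ref{as2}, $\hat m_{A_k,n}\as m_k$ for each $k$.
\end{theorem}

We now state the main theorem. Stable convergence is defined in Appendix
\ref{secB}.

\begin{theorem}\label{th4}
Let Assumptions \ref{as1}--\ref{as4} and condition \eqref{condN} hold. Suppose
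that, for a random variable $Q$ and constants $q_{kj}$,
\begin{equation}\label{condQ}
\E(N_{n+1}^2|\F_n)\as Q,\qquad \E(A_{nk}A_{nj})\to q_{kj}\quad(1\le k,j\le d).
\end{equation}
Put $c_{kj}=q_{kj}-m_km_j$ and $\sigma_k^2=c_{kk}$. Then
\[
\Big(\sqrt{N_{A_1,n}}(\hat m_{A_1,n}-m_1),\dots,
\sqrt{N_{A_d,n}}(\hat m_{A_d,n}-m_d)\Big)^\top\st\mathcal N(0,\Sigma),
\]
where
\begin{equation}\label{Sigma}
\Sigma_{kj}=c_{kj}\Gamma_{kj},\qquad
\Gamma_{kj}=\delta_{kj}+(Q/N-1)\sqrt{Z_kZ_j}.
\end{equation}
The events $\{Q=N\}$ and $\{N=1\}$ agree almost surely, and on them
$\Sigma={\rm diag}(\sigma_1^2,\dots,\sigma_d^2)$.
\end{theorem}

\begin{remark}
Since $Z_k=0$ for $k>t$, the matrix \eqref{Sigma} is block diagonal. Its leading
$t\times t$ block has diagonal entries $\sigma_k^2[Z_k(Q/N-1)+1]$ and
off-diagonal entries $c_{kj}\sqrt{Z_kZ_j}(Q/N-1)$. The other block is
${\rm diag}(\sigma_{t+1}^2,\dots,\sigma_d^2)$. This is the matrix in
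\cite[Theorem 4.2]{YHLB}, so by Remark \ref{re1}, Theorem \ref{th4} contains that
theorem in full. For estimators of the entries of $\Sigma$ and the resulting
tests for multi-armed bandits, see \cite[Sections 4 and 5]{YHLB}.
\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Proofs of main results}\label{secA}

Limits of random variables are almost sure unless stated otherwise, and
$a_n\sim b_n$ means $a_n/b_n\to1$.

\begin{proof}[Proof of Lemma \ref{le1}]
Every stage with $X_{nk}\ne0$ adds at least one ball of color $k$. If $n$ is the
$(r+1)$th such stage, then $H_{n-1,k}\ge H_{0k}+r$. Hence on every path, whether
there are finitely or infinitely many such stages,
\begin{equation}\label{count}
\sum_{n=1}^\infty\frac{X_{nk}^2}{H_{n-1,k}^2}
\le\sum_{r=0}^\infty\frac{C_1^2}{(H_{0k}+r)^2}=:K<\infty.
\end{equation}
Since $A_{nk}$ is independent of $X_{nk}/H_{n-1,k}$, it follows that
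$\sum_n\E U_{nk}^2\le C_2K$.

By Rule III and \eqref{mom1}, $\E(U_{ik}|\G_{i-1})=m_{ik}N_i/S_{i-1}$. The
expression in \eqref{clock} therefore equals
\[
\log H_{0k}+\sum_{i=1}^n\big[U_{ik}-\E(U_{ik}|\G_{i-1})\big]
-\sum_{i=1}^n\big[U_{ik}-\log(1+U_{ik})\big].
\]
The first sum is a $(\G_n)$-martingale with second moment at most $C_2K$, so it
converges. The second sum converges because $0\le u-\log(1+u)\le u^2/2$ for
$u\ge0$, and $\sum_iU_{ik}^2<\infty$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $\tau_n=\sum_{i\le n}N_i/S_{i-1}$. If $\tau_n$ were bounded, \eqref{clock}
would make every $H_{nk}$ bounded, contrary to $S_n\ge n+1$. So
$\tau_n\to\infty$, and \eqref{clock} and the Toeplitz lemma give
$(\log H_{nk})/\tau_n\to m_k$. Hence $H_{nk}\to\infty$ for all $k$, and
$H_{nk}/H_{n1}\to0$ for $k>t$.

For $k\le t$, \eqref{clock} shows that $\log(H_{nk}/H_{n1})$ differs by a
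convergent sequence from $\sum_{i\le n}(m_{ik}-m_{i1})N_i/S_{i-1}$. This sum
converges by Assumption \ref{as2}, since $N_i/S_{i-1}\le C_1/i$. Thus
$H_{nk}/H_{n1}$ has a limit in $(0,\infty)$. The claims about $Z_{nk}$ follow on
dividing the ratios $H_{nk}/H_{n1}$, $1\le k\le d$, by their sum.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co1}]
Put $D_{ik}=(A_{ik}-m_{ik})X_{ik}$. By Rule III, the variables
$D_{ik}/H_{i-1,k}$ are $(\F_i)$-martingale differences with second moments at
most $\E U_{ik}^2$. Their series converges by Lemmas \ref{le1} and \ref{leB2},
so the Kronecker lemma gives $\sum_{i\le n}D_{ik}=o(H_{nk})$. Consequently
\[
\sum_{i=1}^nm_{ik}X_{ik}=H_{nk}-H_{0k}-\sum_{i=1}^nD_{ik}\sim H_{nk}.
\]
This forces $N_{A_k,n}\to\infty$, and the Toeplitz lemma then gives
$H_{nk}\sim m_kN_{A_k,n}$. It follows that
\[
\frac1{S_n}\sum_{i=1}^nN_i=\sum_{k=1}^dZ_{nk}\frac{N_{A_k,n}}{H_{nk}}
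\to\sum_{k=1}^t\frac{Z_k}{m_1}=\frac1{m_1}.
\]
Since the $N_i$ are bounded, $\sum_i[N_i-\E(N_i|\F_{i-1})]/i$ converges by Lemma
\ref{leB2}. Under \eqref{condN}, the Kronecker and Toeplitz lemmas give
$n^{-1}\sum_{i\le n}N_i\to N$, and so $S_n/n\to Nm_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By \eqref{clock}, $m_j\log H_{nk}-m_k\log H_{nj}$ differs by a convergent
sequence from
\[
\sum_{i=1}^n(m_{ik}m_j-m_km_{ij})\frac{N_i}{S_{i-1}},
\]
which converges by Assumption \ref{as3}. Dividing by $m_j$ and exponentiating
proves (i).

For (ii), we have $H_{n1}=Z_{n1}S_n\sim Z_1Nm_1n$, where $Z_1>0$ and
$1\le N\le C_1$. By (i), $H_{nk}\sim\xi_{k1}(Z_1Nm_1n)^{\rho_k}$, which is the
first limit in \eqref{rates}. The other two follow from $S_n\sim Nm_1n$ and
$N_{A_k,n}\sim H_{nk}/m_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Apply Corollary \ref{co1} to $\hat m_{A_k,n}=(H_{nk}-H_{0k})/N_{A_k,n}$.
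\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Let ${\bf Y}_{ni}$ be the vector of $(\F_i)$-martingale differences with
coordinates $Y_{ni,k}=n^{-\rho_k/2}(A_{ik}-m_{ik})X_{ik}$. Once $N_{A_k,n}>0$,
\begin{equation}\label{split}
\sqrt{N_{A_k,n}}(\hat m_{A_k,n}-m_k)
=\sqrt{\frac{n^{\rho_k}}{N_{A_k,n}}}\sum_{i=1}^nY_{ni,k}
+\frac{1}{\sqrt{N_{A_k,n}}}\sum_{i=1}^n(m_{ik}-m_k)X_{ik}.
\end{equation}

\emph{Bias.} Put $b_i=\sqrt{N_{A_k,i}}$, so that
$X_{ik}=(b_i+b_{i-1})(b_i-b_{i-1})$. The last term of \eqref{split} is the
average of the numbers $(m_{ik}-m_k)(b_i+b_{i-1})$ with weights $b_i-b_{i-1}$.
These numbers tend to zero by Assumption \ref{as4} and \eqref{rates}. By the
Toeplitz lemma, so does their average.

\emph{Covariance.} Fix $k$ and $j$, possibly equal, and put
$r=(\rho_k+\rho_j)/2$. Since $H_{nk}\to\infty$, we have $\theta_{n,kj}\to1$.
Conditioning \eqref{mom2} on $\F_{i-1}$ thus gives
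\[
\frac{\E(X_{ik}X_{ij}|\F_{i-1})}{\sqrt{Z_{i-1,k}Z_{i-1,j}}}
\to\delta_{kj}N+(Q-N)\sqrt{Z_kZ_j}=N\Gamma_{kj}.
\]
By \eqref{rates}, $NZ_{i-1,k}\sim\rho_kL_ki^{\rho_k-1}$, and therefore
\begin{equation}\label{onestep}
i^{1-r}\,\E(X_{ik}X_{ij}|\F_{i-1})\to\sqrt{\rho_k\rho_jL_kL_j}\,\Gamma_{kj}
=r\sqrt{L_kL_j}\,\Gamma_{kj}.
\end{equation}
The equality holds because $\rho_k\ne\rho_j$ implies $k\ne j$ and $Z_kZ_j=0$,
hence $\Gamma_{kj}=0$. Now $\sum_{i\le n}i^{r-1}\sim n^r/r$ and
${\rm Cov}(A_{ik},A_{ij})\to c_{kj}$. Rule III and the Toeplitz lemma yield
\[
\sum_{i=1}^n\E(Y_{ni,k}Y_{ni,j}|\F_{i-1})
=\frac1{n^r}\sum_{i=1}^n{\rm Cov}(A_{ik},A_{ij})\,\E(X_{ik}X_{ij}|\F_{i-1})
\to\sqrt{L_kL_j}\,\Sigma_{kj}=:V_{kj}.
\]

\emph{Lindeberg condition.} For $\epsilon>0$, Rule III and $X_{ik}\le C_1$ show
that $\sum_{i\le n}\E[Y_{ni,k}^2\I(|Y_{ni,k}|>\epsilon)|\F_{i-1}]$ is at most
\[
\Big[\frac1{n^{\rho_k}}\sum_{i=1}^n\E(X_{ik}^2|\F_{i-1})\Big]\,
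\sup_{i\ge1}\E\Big[(A_{ik}-m_{ik})^2\,
\I\big(C_1|A_{ik}-m_{ik}|>\epsilon n^{\rho_k/2}\big)\Big].
\]
The first factor is almost surely bounded, by \eqref{onestep} with $j=k$. The
second tends to zero by uniform integrability.

Lemma \ref{leB3} now gives $\sum_{i\le n}{\bf Y}_{ni}\st\mathcal N(0,V)$. Since
$n^{\rho_k}/N_{A_k,n}\to1/L_k$, Lemma \ref{leB4} applied to \eqref{split} gives
the limit $\mathcal N(0,\Sigma)$.

Finally, $N_n-1\le N_n^2-N_n\le C_1(N_n-1)$ implies $N-1\le Q-N\le C_1(N-1)$. So
$Q=N$ exactly when $N=1$, and in that case $\Gamma_{kj}=\delta_{kj}$.
\end{proof}

\section{Some auxiliary results}\label{secB}

The first two facts can be found in \cite[Chapter 2]{HH}. Lemma \ref{leB1} is
deterministic, and we apply it path by path.

\begin{lemma}[Toeplitz and Kronecker lemmas]\label{leB1}
(i) If $a_i\ge0$, $b_n=\sum_{i\le n}a_i\to\infty$ and $x_i\to x\in\mathbb R$, then
$b_n^{-1}\sum_{i\le n}a_ix_i\to x$.
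(ii) If $b_n>0$ is nondecreasing, $b_n\to\infty$ and $\sum_ix_i/b_i$ converges,
then $\sum_{i\le n}x_i=o(b_n)$.
\end{lemma}

\begin{lemma}[Martingale convergence]\label{leB2}
A series of martingale differences with summable second moments converges almost
surely.
\end{lemma}

For random vectors ${\bf W}_n$ and a random positive semidefinite matrix $V$, we
write ${\bf W}_n\st\mathcal N(0,V)$ if
\[
\E\big[\zeta\exp({\rm i}\,u^\top{\bf W}_n)\big]\to
\E\big[\zeta\exp(-u^\top Vu/2)\big]
\]
for every $u\in\mathbb R^d$ and every bounded random variable $\zeta$. If
${\bf W}_n$ and $V$ are measurable with respect to $\F_\infty=\bigvee_n\F_n$, it
suffices to check $\F_\infty$-measurable $\zeta$.

\begin{lemma}[Martingale central limit theorem]\label{leB3}
For each $n$, let ${\bf Y}_{n1},\dots,{\bf Y}_{nn}$ be square-integrable
martingale differences in $\mathbb R^d$ for a fixed filtration $(\F_i)$. Suppose
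that, for a finite random matrix $V$, every $k$ and every $\epsilon>0$,
\[
\sum_{i=1}^n\E({\bf Y}_{ni}{\bf Y}_{ni}^\top|\F_{i-1})\to V,\qquad
\sum_{i=1}^n\E\big[Y_{ni,k}^2\I(|Y_{ni,k}|>\epsilon)\big|\F_{i-1}\big]\to0
\]
in probability. Then $\sum_{i\le n}{\bf Y}_{ni}\st\mathcal N(0,V)$.
\end{lemma}

\begin{proof}
The case $d=1$ is \cite[Corollary 3.1]{HH}; see also \cite[Theorem 6.1]{HL}. For
general $d$, apply it to $u^\top{\bf Y}_{ni}$, where by scaling we may assume
$\sum_k|u_k|=1$. The Lindeberg condition holds because
$|u^\top y|\le\max_k|y_k|$, so that
$(u^\top y)^2\I(|u^\top y|>\epsilon)\le\sum_ky_k^2\I(|y_k|>\epsilon)$.
\end{proof}

\begin{lemma}[Slutsky's lemma for stable convergence;
{\cite[Theorem 3.18]{HL}}]\label{leB4}
Suppose that ${\bf W}_n\st\mathcal N(0,V)$, and that random matrices $B_n$ and
random vectors ${\bf e}_n$ satisfy $B_n\to B$ and ${\bf e}_n\to0$ in probability.
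Then $B_n{\bf W}_n+{\bf e}_n\st\mathcal N(0,BVB^\top)$.
\end{lemma}

\end{document}
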